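# The Tree Conjecture Holds for α > 6n/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network creation game, each of $n$ agents buys incident edges at price $\alpha$ and also pays the sum of its distances to the other agents. The tree conjecture asserts that every Nash equilibrium is a tree when $\alpha>n$. The best published bound, due to Dippel and Vetta, is $\alpha>2n$. We prove the conjecture for $\alpha>6n/5$. In this range, equilibria of girth at most ten are excluded by the computer-aided bounds of Mamageishvili, Mihalák and Müller, which we cite. Our contribution is a proof, using no computation, that excludes every larger girth.

## 1 Introduction

When the members of a network choose and pay for their own connections, which networks are stable? Fabrikant et al. [8] introduced the network creation game to study this question. One expects expensive edges to leave no room for cycles, and the tree conjecture specifies how expensive they need to be.

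### 1.1 The Network Creation Game

The agents are the $n$ vertices of a graph $G$. Each agent $v$ buys a set $E_v$ of incident edges, and the edge set of $G$ is the union of these sets. An edge may be used in both directions. The cost of $v$ is
$$\alpha|E_v|+\sum_x d_G(v,x).$$
The graph is a *Nash equilibrium* if no agent can lower its cost by changing its own set of edges. An equilibrium is connected, and none of its edges is bought twice.

### 1.2 The Tree Conjecture

Fabrikant et al. [8] showed that a tree equilibrium costs at most five times the social optimum. They conjectured that a large enough constant price forces trees. Albers et al. [1] refuted this, and Mamageishvili et al. [9] found equilibria with cycles at $\alpha=n-3$. The revised conjecture is that every equilibrium is a tree when $\alpha>n$.

The tree property was first obtained at prices of order $n\log n$ [1]. The threshold then fell to $273n$ [10], $65n$ [9], $17n$ [3], $4n-13$ [5] and $3n-3$ [6]. Dippel and Vetta [7] brought it to $2n$, which is still the best bound listed in the recent account of Alimi et al. [2]. In a related direction, Àlvarez and Messegué [4] bounded the size of biconnected components when $\alpha>(1+\varepsilon)n$. Mamageishvili et al. [9] bounded $\alpha$ in equilibria of small girth, and their experiments led them to conjecture a general threshold of $1.3n$.

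### 1.3 Our Contribution

**Theorem 1.** If $\alpha>6n/5$, then every Nash equilibrium of the network creation game is a tree.

This removes four fifths of the interval $(n,2n]$ and passes the threshold conjectured in [9]. Theorem 1 follows from the small-girth bounds of [9], stated below as Theorem 3, together with the following result.

**Theorem 2.** If $\alpha>6n/5$, then no Nash equilibrium containing a cycle has girth at least $11$.

Several of our tools come from earlier work. Growing a shortest path tree from a central vertex, and letting an agent trade two edges for an edge to the root, is the method of [9, 4, 7]. Swapping an edge past a vertex of degree two appears in [9, 7]. Trading two edges of a short cycle for an edge to its far side appears in [5, 9]. Our count descends from the degree count of [7], which examines the vertices just above each non-tree edge.

The new ingredient is a comparison between that count and the number of agents. We give each subtree a *balance*, which counts certain non-tree edges entering it minus those leaving it. We show that the balances near the root must all vanish, and that a subtree can have balance zero only if it holds many agents. Large girth then supplies too many such subtrees.

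### 1.4 Overview of Paper

Section 2 sets up a weighted biconnected component and chooses its root. Section 3 derives the inequalities given by deviations to the root. Section 4 studies balances and proves both theorems.

## 2 Preliminaries

### 2.1 Biconnected Components

Let $G$ be an equilibrium containing a cycle, and let $H$ be a biconnected component of $G$ with at least three vertices. From now on, vertices, degrees and distances refer to $H$.

The *weight* $w(v)>0$ is the fraction of the $n$ agents whose nearest vertex of $H$ is $v$. The weights sum to $1$. Put
$$\rho=\alpha/n,\qquad D(v)=\sum_x w(x)\,d(v,x).$$
If $v$ alters only edges with both ends in $H$, its cost divided by $n$ changes by $\rho$ times the change in its number of edges, plus the change in $D(v)$.

We write $u\to v$ if $u$ *owns* (has bought) the edge $uv$, and say that this edge *enters* $v$. A *source* is a vertex of degree two that owns both its edges. A *relay* is a vertex $b$ of degree two with $a\to b\to c$, and $c$ is its *head*.

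### 2.2 Short Cycles

**Theorem 3** (Mamageishvili, Mihalák and Müller [9, Section 4 of the arXiv version])**.** Let a Nash equilibrium have finite girth $g$. Then $\alpha\le n$ if $g\le7$, $\alpha\le\frac{191}{185}n$ if $g=8$, $\alpha\le\frac{13}{12}n$ if $g=9$, and $\alpha\le\frac65n$ if $g=10$.

These values were obtained by solving a linear program for each orientation of a shortest cycle. The abstract of [9] states the weaker bound $1.3n$; we use the values reported in its Section 4. We have not repeated that computation, and use it only to deduce Theorem 1 from Theorem 2.

**For the rest of the proof, assume that $\rho>6/5$ and that $H$ has girth at least $11$.** In particular, every path of length at most five is a shortest path.

**Lemma 4.** Let a source $s$ lie on a cycle $C$ of length $11$ or $12$, and let $z\in C$ be at least five steps from $s$ along $C$. Then $D(z)>D(s)+w(s)+1/5$, and $z$ is not a source.

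*Proof.* The girth gives $d(z,s)\ge5$. Both neighbours of $s$ are within six steps of $z$ in $C-s$. So deleting $s$ does not increase the distance from $z$ to any other vertex. If $s$ trades both its edges for $sz$, the equilibrium condition gives
$$\rho\le 1+D(z)-D(s)-w(s).$$
If $z$ were a source, we would also have $D(s)>D(z)$. ∎

Let $b$ have degree two and neighbours $a,c$, with $a\to b$. Define
$$P=\{x:d(a,x)=d(b,x)\},\qquad Q=\{x:d(a,x)=d(c,x)+2\}.$$
We use the same letters for the weights of these sets. The vertices nearer to $b$ than to $a$ form $\{b\}\cup Q$. Every vertex of $P\cup Q$ is nearer to $c$ than to $b$.

**Lemma 5.** In this situation, write $w=w(b)$ and $z=w(c)$.

- (a) $z\le Q\le w$.
- (b) $D(b)=D(a)+1-P-2(w+Q)$, and $3D(b)\ge2D(a)+D(c)+1-6w$.
- (c) $P+2Q\le2(\deg c-1)w+2z$.
- (d) If $b$ lies on a cycle of length $k$, then $\rho\le(2k-6)w$. If also $b\to c$ and $\deg c\le3$, then $\rho\le kw+2z$.
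- (e) No two relays have the same head.

*Proof.* (a) We have $c\in Q$. If $a$ swaps $ab$ for $ac$, it gains one on $Q$ and loses only one on $b$.

(b) The equality follows from the description of $P$ and $Q$. Add twice this equality to $D(b)\ge D(c)+2(P+Q)-1$, and use (a).

(c) Let $a$ swap $ab$ for $at$, where $t\ne b$ is a neighbour of $c$. It loses at most two on $b$ and nothing elsewhere. Among the vertices nearer to $t$ than to $c$, it gains one on those of $P$ and two on those of $Q$. Every vertex of $(P\cup Q)\setminus\{c\}$ is counted for some $t$. Now sum over $t$.

(d) Selling $ab$ increases $D(a)$ by at most $(k-2)w+(k-4)Q$. If $b$ owns $bc$, selling it increases $D(b)$ by at most $P+(k-2)Q$. Both increases are at least $\rho$. Apply (a) and (c).

(e) If relays $b,b'$ have the same head $c$, then the set $Q$ of $b$ contains $c$ and $b'$. So $w(b)>w(b')$, and symmetrically $w(b')>w(b)$. ∎

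### 2.3 The Shortest Path Tree $T$

We need a nearly central root that has either large degree or large weight.

**Lemma 6.** There is a vertex $r$, with $\deg r\ge3$ or $w(r)\ge1/5$, such that $f(v):=D(v)-D(r)$ satisfies
$$f(v)\ge0\ \text{ if }\deg v\ge3,\qquad f(v)\ge-w(v)\ \text{ if }\deg v=2.$$

*Proof.* Put $\Phi(v)=D(v)+w(v)$ if $\deg v=2$, and $\Phi(v)=D(v)$ otherwise. Let $M=\min\Phi$, and call $v$ *central* if $D(v)\le M$. Any central $r$ satisfies the displayed inequalities. So suppose that every central vertex has degree two and weight below $1/5$.

A central source $s$ cannot have two central neighbours $a,c$, since Lemma 5(a) would give $1\le w(s)+2w(a)+2w(c)<1$.

Choose $b$ with $\Phi(b)=M$. Let $a,c$ be its neighbours and put $w=w(b)$, so that $D(b)=M-w$.

Suppose first that $b$ is a source. Since $D(a)+D(c)\le2D(b)+2w=2M$, one neighbour, say $c$, is central. Then $a$ is not. All vertices except a set of weight at most $w+2w(c)$ are nearer to $a$ than to $b$. Hence
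$$-w>D(b)-D(a)\ge1-2w-4w(c),$$
which is impossible.

We may therefore assume $a\to b$. Lemma 5(b) gives
$$1\le3w+2(M-D(a))+(M-D(c)).$$
Thus $a$ and $c$ are both central, and $1\le3w+2w(a)+w(c)$. If $a$ were a relay, Lemma 5(a) would give $w+w(c)\le w(a)<1/5$, contradicting this inequality. So $a$ is a source, and its other neighbour $a'$ is not central.

The difference $d(a',x)-d(b,x)$ is at most $2$ on $\{b\}\cup Q$. It is $0$ at $a$, $-1$ on $P$, and $-2$ elsewhere. As $D(a')-D(b)>w$, we obtain
$$3w+4Q+P+2w(a)>2.\tag{1}$$
In particular $P>1/5$. If $b\to c$, then Lemma 5(a) applied at $c$ gives $P\le w(c)$, a contradiction. So $c\to b$, and (1) also holds with $a$ and $c$ exchanged, for the corresponding sets $P',Q'$. The sets $\{b\},P,Q,P',Q'$ are disjoint. Adding the two inequalities gives
$$4<1+5w+3Q+3Q'+2w(a)+2w(c)<4.\qquad∎$$

Fix this root $r$, and let $h(v)=d(r,v)$ be the *depth* of $v$. A *parent* of $v$ is a neighbour of depth $h(v)-1$. We classify an edge $u\to v$ as

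- an *up-edge* if $v$ is a parent of $u$;
- a *down-edge* if $u$ is the only parent of $v$;
- a *link* otherwise, with *tail* $u$ and *head* $v$.

A link is *flat* if its ends have equal depth, and *falling* otherwise. Up-edges and links together are called *spare* edges.

By the girth, both ends of a link have depth at least five, and a vertex with two parents has depth at least six. A link whose tail has depth $h$ lies on a cycle of length at most $2h+1$ if it is flat, and at most $2h+2$ if it is falling.

Choose a shortest path tree $T$ rooted at $r$ in which every vertex that owns an up-edge uses such an edge to reach its parent. Let $F$ be the rooted forest obtained from $T$ by deleting the links. Two $F$-children of the same vertex are *siblings*. An $F$-root other than $r$ is entered by at least two falling links.

The *territory* $R(v)$ consists of $v$ and those $T$-descendants $x$ of $v$ for which neither of the first two edges on the $T$-path from $v$ to $x$ is a link. Its weight is the *mass* $m(v)$. Call $v$ *heavy* if $m(v)>1/10$, and *light* otherwise. Distinct vertices of equal depth have disjoint territories. The territory of a vertex contains those of its $F$-children.

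For a down-edge $u\to v$ with $u\ne r$, define its *loss* by
$$\Delta(v)=\sum_{x\in R(v)}w(x)\bigl(d_{H-u}(r,x)-h(x)\bigr).$$
Spare edges have loss zero.

**Lemma 7.**

- (a) If $x\neq u$ and every shortest path from $r$ to $x$ contains $u$, then $x\in R(v)$ for some $F$-child $v$ of $u$.
- (b) If $v$ has degree two, is entered by a down-edge and has an $F$-child $c$, then $w(v)\ge m(c)$.
- (c) Let $u\to v$ be a down-edge with $u\ne r$. Then $\Delta(v)\le m(v)$ if $v$ meets a flat link, and $\Delta(v)\le2m(v)$ if $v$ owns a link. If an $F$-child $y$ of $v$ meets a flat link, then $\Delta(v)\le3m(v)-2w(y)$.

*Proof.* (a) Suppose one of the first three edges on the $T$-path from $u$ to $x$ is a link. A shortest path from $r$ through another parent of its head extends to a shortest path to $x$, so it also contains $u$. This produces a cycle of length at most six.

(b) The set $Q$ of $v$ contains $R(c)$, so Lemma 5(a) applies.

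(c) Reach $v$ from $r$ through the link in question. In the three cases this adds at most $1$, $2$ and $3$ steps, respectively, and the route avoids $u$ by the girth. Continue down $T$ to any vertex of $R(v)$. In the last case, $y$ itself is reached with only one extra step. ∎

## 3 Deviation Strategies

### 3.1 Buying an Edge to the Root

For a set $S$ of edges owned by $u$, define the *saving*
$$\sigma_S(u)=\sum_x w(x)\max\{0,\ 1+h(x)-d_{H-S}(u,x)\}.$$

**Lemma 8.** If $u\ne r$ and $S$ is a nonempty set of edges owned by $u$, then
$$(|S|-1)\rho+f(u)+\sigma_S(u)\le1+(\text{total loss of }S).$$

*Proof.* Let $u$ sell $S$ and buy $ur$. Its new distance to $x$ is at most $d_{H-S}(u,x)$. It is also at most $1+h(x)$, unless $x\in R(v)$ for a down-edge $uv\in S$; this follows from Lemma 7(a). In that exceptional case it is at most $1+d_{H-u}(r,x)$. Sum these bounds and apply the equilibrium condition. ∎

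Since $f(u)+\sigma_S(u)\ge f(u)+w(u)\ge0$, we obtain the following.

**Corollary 9.** Any two edges owned by a vertex $u\ne r$ have total loss greater than $1/5$. In particular, each vertex owns at most one spare edge, and all up-edges belong to $F$.

All our estimates of savings use one rule. If, in $H-S$, the vertex $u$ can walk to $z$ in $\ell$ steps and then descend $T$ to $x$, then $x$ contributes at least $(1+h(z)-\ell)w(x)$.

Suppose $y$ has depth $h$ and owns a spare edge $e$. The territory $R(y)$ contributes $(h+1)m(y)$ to $\sigma_{\{e\}}(y)$. Write $X(y)$ for the contribution of all other vertices. Lemma 8 becomes
$$f(y)+(h+1)m(y)+X(y)\le1.\tag{2}$$

Now let $e$ be a link $y\to p$. If $y$ has an $F$-parent $u$, put $s(y)=m(u)-m(y)$; otherwise put $s(y)=0$. Walking through $u$ gives
$$X(y)\ge(h-1)s(y).\tag{3}$$
Define the *load* of $e$ by
$$\lambda(e)=h\,m(y)+(h-2)s(y).$$
If $p$ owns a spare edge, then walking backwards along $e$ contributes at least $\lambda(e)$ to $X(p)$. The vertices counted lie in $R(u)$, or in $R(y)$ if $y$ is an $F$-root. Their $T$-paths avoid $p$, by the girth and the definition of a territory. Different falling links entering $p$ count disjoint sets, because their tails have no common parent.

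**Corollary 10.** Let $b\ne r$ be a relay with $a\to b\to c$. Put $w=w(b)$, $z=w(c)$ and $\sigma=\sigma_{\{bc\}}(b)$, and let $\Delta$ be the loss of $bc$. Then
$$f(a)+\sigma\le2w\deg c+2z+\Delta.\tag{4}$$
If $bc$ is spare, then also
$$\sigma-2w+\tfrac13\bigl(2f(a)+f(c)\bigr)\le\tfrac23.\tag{5}$$

*Proof.* Combine $f(b)+\sigma\le1+\Delta$ with Lemma 5(b) and (c). ∎

### 3.2 Observations on Relays

**Observation 11.** Let both edges $a\to b\to c$ of a relay $b$ be down-edges. If $\deg c\le3$ and $\Delta(c)\le2m(c)$, then $b$ is heavy.

*Proof.* Write $h=h(b)$ and $w=w(b)$. We have $\sigma\ge(h+1)w+(h-1)w(a)$, and $a=r$ if $h=1$. So $f(a)+\sigma\ge(h+1)w$, and (4) gives
$$(h-5)w\le4m(c).$$
Now let $b$ sell $bc$. It loses at most one on $P$. It can reach a vertex of $Q$ by way of $r$, and on $Q$ it thereby loses at most $2hQ+\Delta(c)$ in total. By Lemma 5(a) and (c),
$$\rho\le P+2hQ+\Delta(c)\le(2h+2)w+4m(c)\le12\bigl(w+m(c)\bigr)\le12m(b).\qquad∎$$

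A *stub* is a vertex of degree two that owns a link. By Corollary 9, a stub $y$ is a relay entered by a down-edge, and $m(y)=w(y)$.

**Observation 12.** Let $y$ be a stub of depth $h$.

- (a) Its head has degree at least three.
- (b) $(h-1)w(y)>4/15$.
- (c) The total mass of $y$ and its siblings is at most $1/6$, and no sibling is heavy.
- (d) If $h=5$, then some sibling of $y$ is not a stub.

*Proof.* Let $u$ be the parent of $y$, and put $w=w(y)$.

(a) By (3), $f(u)+\sigma>(h+1)w\ge6w$. If the head had degree two, (4) would bound the left side by $6w$.

(b) Lemma 5(d) gives $\rho\le(4h-2)w$, and $h\ge5$.

(c) Let $s'$ be the total mass of the siblings, so that $s(y)\ge w(u)+s'$. By (a), (3) and (5), we have $(h-1)(w+s')\le2/3$. Hence $w+s'\le1/6$, and (b) gives $s'<1/10$.

(d) Suppose all children of $u$ are stubs, and let $q$ be the parent of $u$. Every vertex other than $u$ is nearer to $q$, or to one of these stubs, than to $u$. By Lemma 5(a), the vertices that are not nearer to $q$ have weight at most $2m(u)$. Thus
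$$f(u)\ge f(q)+1-4m(u)\ge1-4m(u)-w(q).$$
Also $\sigma\ge2w+4m(u)+2w(q)$. These two bounds contradict (5). ∎

**Observation 13.** A link owner with an $F$-parent has mass at most $1/6$. Two siblings cannot both own flat links.

*Proof.* Let $y$ be such an owner, and let $m'$ be the mass of a sibling, or zero if there is none. Then $6m(y)+4m'\le1$. This follows from Observation 12(c) for a stub, and from (2) and (3) otherwise.

If siblings $y,y'$ both own flat links, adding their inequalities gives $m(y)+m(y')\le1/5$. Both are entered by down-edges, so Lemma 7(c) contradicts Corollary 9. ∎

### 3.3 Paid and Free Links

*Mark* every falling link of load greater than $1/2$. In particular, a falling link with a heavy tail is marked.

We also allow one optional *extra mark*. It may be placed on a falling link of load greater than $3/10$, provided that $f>1/5$ at its head and at every parent of its head other than its tail. The results up to Corollary 17 hold with or without an extra mark.

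A link is *free* if

- it is marked; or
- it is a falling link owned by a stub; or
- it is a flat link owned by a stub, and its head has degree at least four.

All other links are *paid*. Call a vertex *exposed* if it is entered by a down-edge, owns a paid flat link, and is heavy or a stub.

**Observation 14.** Let $y$ be exposed, with depth $h$ and parent $u$. Then $u$ owns no spare edge, $\deg u\ge3$, and
$$m(y)>2/25,\qquad X(y)<(9-h)/10.$$
If $y$ is a stub, then $h\le6$ and $X(y)\le(7-h)w(y)$.

*Proof.* Since $\Delta(y)\le m(y)\le1/6$, Corollary 9 shows that $u$ owns no spare edge. So if $\deg u=2$, then $w(u)\ge m(y)$ by Lemma 7(b).

If $y$ is not a stub, then it is heavy and $f(y)\ge0$. So (2) gives $X(y)<(9-h)/10\le2/5$. By (3), this excludes $\deg u=2$.

If $y$ is a stub, its head has degree three, and (4) gives $f(u)+X(y)\le(7-h)w(y)$. If $\deg u=2$, the left side would be at least $3w(y)$, which is impossible. Thus $f(u)\ge0$. As $X(y)>0$, we get $h\le6$. The bound $X(y)<(9-h)/10$ follows from $w(y)\le1/6$. Finally, Lemma 5(d) gives $\rho\le15w(y)$. ∎

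**Observation 15.** Let $v$ have at least two parents and own a spare edge. Suppose that all links entering $v$ are free and all $F$-children of $v$ are heavy. Then $v$ is heavy and owns an up-edge.

*Proof.* Put $h=h(v)\ge6$. If $\deg v\ge3$, then every marked link $e$ entering $v$ satisfies $f(v)+\lambda(e)>1/2$. Since at most one mark is extra, (2) shows that at most one marked link enters $v$. By Lemma 5(e), at most one entering link comes from a stub.

If $v$ has an $F$-child, then $(h+1)m(v)>7/10$, so no marked link enters $v$. Hence $v$ is not an $F$-root, and the conclusion holds. Otherwise $v$ is entered by one or two links and has degree two or three. We exclude both possibilities.

Suppose $\deg v=2$. Then $y\to v\to t$, where $y$ and $t$ are both parents of $v$. By Observation 12(a), $y$ is not a stub. So $f(y)\ge0$ and the link $e=yv$ is marked. The vertex $v$ lies on a cycle of length at most $2h$, so $\rho\le(4h-6)w(v)$. Consequently $(h-\frac43)w(v)>3/10$. Inequality (5) gives
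$$(h-1)w(v)+\lambda(e)+\tfrac13f(t)\le\tfrac23.$$
If $\lambda(e)>1/2$, then $f(t)\ge-w(t)\ge-w(v)$ makes the left side exceed $4/5$. If the mark is extra, the left side exceeds $\frac3{10}+\frac3{10}+\frac1{15}=\frac23$.

Suppose $\deg v=3$. One entering link $e$ is marked, and the other is a falling link from a stub $y$. Lemma 5(d) gives $\rho\le2h\,w(y)+2w(v)$. Therefore
$$(h-1)w(y)+(h+1)w(v)\ge\frac{h-1}{2h}\,\rho>\frac12.$$
Together with $f(v)+\lambda(e)>1/2$, this contradicts (2). ∎

## 4 The Tree Conjecture Holds for $\alpha>6n/5$

Define the *balance* recursively by
$$\beta(v)=\#\{\text{paid links entering }v\}-\#\{\text{paid links owned by }v\}+\sum_{c\ F\text{-child of }v}\beta(c).$$
Each paid link is counted once with each sign, so the balances of the $F$-roots sum to zero. A *debtor* is a vertex other than $r$ with negative balance.

**Lemma 16.** Every vertex $v\ne r$ has the following properties.

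- (a) If $v$ is a debtor, then $\beta(v)=-1$ and $v$ is exposed.
- (b) Suppose $v$ is light, is not an $F$-root, and has $\beta(v)=0$. Then $v$ is a stub, the owner of a paid link, or the $F$-parent of a debtor stub. It is entered by a down-edge and satisfies $\Delta(v)\le2m(v)$. Moreover, $\deg v\le3$ or $v$ is the head of a stub.
- (c) If $v$ owns a spare edge, then it has no debtor $F$-child, and each of its light $F$-children has positive balance.
- (d) If $v$ has a debtor $F$-child, then all its other $F$-children have positive balance.

*Proof.* We use induction from the deepest vertices upwards, proving (c) and (d) first.

For (c), debtors are excluded by Observation 14. A light $F$-child of balance zero would be entered by a down-edge of loss at most $1/5$, contrary to Corollary 9.

For (d), let $y$ be a debtor $F$-child of depth $h$. Let $y'$ be a sibling with $\beta(y')\le0$. Observation 13 shows that $y'$ owns no flat link, so $\beta(y')=0$. Since $4m(y')\le X(y)<2/5$, the sibling is light. We check the three types in (b).

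- If $y'$ is a stub, then $y$ is light by Observation 12(c), so $y$ is also a stub. Then $4/15<(h-1)w(y')\le X(y)\le2w(y)\le1/5$, which is impossible.
- If $y'$ owns a paid link, this link is falling. Corollary 9 and Lemma 7(c) give $m(y)+2m(y')>1/5$. The load of the link is at least $5m(y')+3m(y)>1/2$, so it is free, a contradiction.
- If $y'$ is the $F$-parent of a debtor stub $y''$, then $y''$ has depth six. Hence $6/25<3m(y)\le X(y'')\le w(y'')\le1/10$, which is impossible.

For (a) and (b), we use a simple count. Suppose $v$ has only one parent. Every other edge at $v$ is its own link, an edge to an $F$-child, or an entering flat link. At most one entering flat link is free, by Lemma 5(e), and in that case $\deg v\ge4$. Thus:

> (∗) Let $\deg v\ge3$, and set aside the parent edge and one edge that is not an entering link. At least one remaining edge is a paid entering link or leads to an $F$-child. At least two are, unless $\deg v=3$ or $v$ is the head of a stub.

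*Case 1: $v$ has a debtor $F$-child $y$.* By Observation 14, $v$ owns no spare edge and $\deg v\ge3$.

Suppose $v$ has one parent. Then (d) and (∗) give $\beta(v)\ge0$, and equality implies the degree condition in (b). If $v$ is light, then $y$ is a stub with $2w(y)>m(v)$. So $\Delta(v)\le2m(v)$ by Lemma 7(c).

Suppose $v$ has several parents. Then it is an $F$-root and $h(y)\ge7$, so $X(y)<1/5$. A marked link $e$ entering $v$ would contribute to $X(y)$, with each coefficient in $\lambda(e)$ reduced by one. This contribution is at least $\frac23\lambda(e)>1/5$, so there is no such link. At least two falling links enter $v$, and at most one comes from a stub. Hence one is paid, and $\beta(v)\ge0$.

*Case 2: $v$ has no debtor $F$-child and owns no spare edge.* Clearly $\beta(v)\ge0$. Suppose $v$ satisfies the hypotheses of (b). Then it is entered by a down-edge and by no paid link, and its $F$-children are light with balance zero. Two such children would give $2m(v)>1/5$ by Corollary 9, so there is at most one.

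It follows that $\deg v\le3$, so no free link enters $v$ either. Thus $v$ is a relay with one $F$-child $c$. By Lemma 5(e), $c$ is not the head of a stub, so $\deg c\le3$. Observation 11 now makes $v$ heavy, a contradiction.

*Case 3: $v$ owns a spare edge and has one parent.* Part (c) applies.

If the spare edge is an up-edge, then $\beta(v)\ge0$. Moreover, $v$ has an $F$-child or an entering paid link. So $\beta(v)\ge1$ if $v$ is light.

If the spare edge is a link, then $v$ is entered by a down-edge, $\Delta(v)\le2m(v)$, and $\beta(v)\ge-1$. If $v$ is heavy or a stub, its link is free whenever it is falling, and (a) and (b) follow. Otherwise (c) and (∗) give $\beta(v)\ge0$. Equality then requires the link to be paid and the degree condition in (b) to hold.

*Case 4: $v$ owns a spare edge and has several parents.* By (c), all $F$-children have nonnegative balance. If $v$ is heavy and owns an up-edge, then $\beta(v)\ge0$, as required. Otherwise Observation 15 supplies a paid entering link or a light $F$-child. So $\beta(v)\ge1$ if $v$ owns an up-edge, and $\beta(v)\ge0$ if $v$ is an $F$-root. ∎

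**Corollary 17.** Every vertex of depth at most four has balance zero.

*Proof.* Debtors own links and are not $F$-roots. So all $F$-roots other than $r$, and all vertices of depths one to four, have nonnegative balance. No link meets a vertex of depth at most four, so $\beta(r)\ge0$ as well. The balances of the $F$-roots sum to zero, and hence $\beta(r)=0$. This equality passes down to depth four. ∎

From here on, use no extra mark unless one is specified. At depths up to five, every vertex other than $r$ has a unique parent, which is its $F$-parent. Corollary 17 has the following consequence.

> (∗∗) If a paid flat link enters a vertex $p$ of depth five, then $p$ owns a link, has a debtor $F$-child, or has a debtor sibling.

Indeed, otherwise both $p$ and its parent would have positive balance.

**Lemma 18.** Every vertex of depth at most four is heavy.

*Proof.* Each such vertex has a child, so it suffices to treat depth four. By Lemma 16(b), a light vertex of depth four has a debtor stub $y$ as a child, with $w=w(y)\le1/10$. Let $p$ be the head of $y$, and put $z=w(p)$. Lemma 5(d) gives $11w+2z>6/5$, so $z>1/20$. Also $w>2/25$.

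A debtor $F$-child of $p$ would have $X\ge5z+4w>3/10$. A debtor sibling would have $X\ge4z+3w>2/5$. Both contradict Observation 14. Thus $p$ owns a link, by (∗∗).

The vertex $p$ is not a stub, so its parent $u'$ has no debtor stub as a child. By Lemma 16(b), $u'$ is heavy. Since $f(p)\ge0$, inequality (2) at $p$ gives
$$1\ge2m(p)+4m(u')+5w>2z+\tfrac25+5w>\tfrac85-6w\ge1,$$
a contradiction. ∎

Sources are the main obstacle to mass growing towards the root. The next lemma handles two sources on one path.

**Lemma 19.** Let $r,c,c',s,u$ be a descending path in $T$. If $c$ and $s$ are sources, then $m(u)>1/5$.

*Proof.* Suppose $m(u)\le1/5$. Note that $u$ is entered by a down-edge.

*Step 1: some child of $u$ owns a paid link.* Otherwise no child is a debtor, so all children have balance zero. Each is heavy, a stub, or the light parent of a debtor stub. In particular each has mass greater than $1/15$.

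For any child $v$, either $v$ has a sibling or $w(u)\ge m(v)$, by Lemma 7(b). Therefore a debtor stub below $v$ would have $X>3/15$, which is impossible for a light stub of depth six. So each child is heavy or a stub. They cannot all be heavy, since that gives $m(u)>1/5$. Observation 12(c) then forces all of them to be stubs, contradicting Observation 12(d).

Fix a child $y$ of $u$ with a paid link $e=y\to p$.

*Step 2: $e$ is flat.* Suppose it is falling. For any other parent $t$ of $p$, the paths from $r$ to $y$ and to $t$ form, with $p$, a cycle of length $12$. Lemma 4 applied to $c$ gives $f(p)>1/5$ and $f(t)>1/5$. Also $\lambda(e)\ge3m(u)>3/10$.

We may therefore place the extra mark on $e$. This raises $\beta(u)$ by one, since the girth prevents $p$ from being an $F$-descendant of $u$. But Corollary 17 gives $\beta(u)=0$ for both markings, a contradiction.

*Step 3: the other side of $e$.* Let $u'$ be the parent of $p$, and let $t'$ be the parent of $u'$. The link $e$ closes a cycle of length $11$ through $r$. Lemma 4, applied to $c$ and to $s$, shows that
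$$f(p)>1/5,\qquad f(u')>1/5,$$
and that neither $u'$ nor $t'$ is a source.

Suppose $u'$ owns its parent edge. By Lemma 16(c) and $\beta(u')=0$, all its children are heavy. Either it has two children, or it is a relay on the cycle and has weight at least $\rho/16>3/40$. In both cases $m(u')>7/40$. Then $f(u')+5m(u')>1$, contrary to (2).

So $t'\to u'$ is a down-edge. As $t'$ is not a source, either it has another child, or Lemma 7(b) gives $w(t')\ge m(u')$. Let $Y$ be the territory of that other child in the first case, and $\{t'\}$ in the second. Then $Y$ has weight greater than $1/10$.

*Step 4: the alternatives in* (∗∗). If $p$ owns a link, then $R(u')$, $R(u)$ and $Y$ contribute to its saving with coefficients at least $4$, $3$ and $2$. The left side of (2) exceeds $\frac15+\frac9{10}$, which is impossible.

If $p$ has a debtor $F$-child, then $R(u)$ and $Y$ contribute to $X$ at that child with coefficients at least $2$ and $1$. Thus $X>3/10$ at depth six, contrary to Observation 14.

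Hence $p$ owns no link and has a debtor sibling $y'$. Using $R(p)$, $R(u)$ and $Y$, we obtain
$$\tfrac25>X(y')>4m(p)+\tfrac1{10}+\tfrac2{10},$$
so $m(p)<1/40$.

If $u'\to p$, then Corollary 9 and Lemma 7(c) give $m(y')+m(p)>1/5$. Since $m(y')\le1/6$, this forces $m(p)>1/30$, a contradiction.

So $p$ owns an up-edge. Lemma 16(d) and $\beta(u')=0$ give $\beta(p)=1$. By Lemma 16(c), $p$ then has no $F$-child and no paid entering link other than $e$. A free entering flat link would require degree at least four, so there is none. Thus $p$ is a relay on a cycle of length $11$, and $w(p)>3/40$. This again contradicts $m(p)<1/40$. ∎

It remains to add up the masses. A *climber* is a relay of depth one, two or three whose head is its parent. By Lemma 5(e), each vertex has at most one climber among its children.

**Lemma 20.**

- (a) If a climber $v$ has depth two or three and its parent $q$ has degree at most three, then $m(v)+w(q)>1/5$.
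- (b) Let $v$ have depth one, two or three and be neither a source nor a climber. Then $m(v)>1/5$. If its depth is at most two and all its non-climber children have mass greater than $1/5$, then $m(v)>2/5$.

*Proof.* (a) Let $c$ be the child of $v$, and put $h=h(v)$. Inequality (4) gives
$$f(c)+(h+1)m(c)\le(5-h)w(v)+2w(q)\le3\bigl(w(v)+w(q)\bigr).$$
The left side exceeds $3/10$. If $\deg c\ge3$, this follows from Lemma 18. If $\deg c=2$, the child of $c$ is heavy, by Lemma 18 or by Lemma 16(c) and Corollary 17, and the term $(h+1)w(c)$ absorbs $f(c)$. Thus $w(v)+w(q)>1/10$. Adding $m(c)>1/10$ proves (a).

(b) Either $v$ has at least two children, or it has degree two and is entered by a down-edge. By Lemma 7(b), $m(v)$ is therefore at least twice the smallest mass of a child. This proves the first assertion, and also the second if no child is a climber.

Suppose a child $v'$ is a climber. Then $\deg v\ge3$, since otherwise $w(v)\ge m(v')>w(v')\ge w(v)$. If $v$ has at least three children, two of them already contribute more than $2/5$. If it has exactly two, apply (a) to $v'$ and add the mass of the other child. ∎

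**Proof of Theorem 2.** Suppose such an equilibrium exists, and use the notation above. The child of a source is neither a source nor a climber. So Lemma 20(b) shows that every non-climber of depth two has mass greater than $1/5$.

Let $v$ be a child of $r$ that is not a climber. We claim that $m(v)>2/5$. If $v$ is not a source, this follows from Lemma 20(b). If $v$ is a source, let $c'$ be its child. Every non-climber child of $c'$ has mass greater than $1/5$, by Lemma 19 if it is a source and by Lemma 20(b) otherwise. Hence $m(v)\ge m(c')>2/5$.

At most one child $v$ of $r$ is a climber. It satisfies $m(v)>1/5$: either its child is a non-climber of depth two, or Lemma 20(a) applies to that child.

If $\deg r\ge3$, the children of $r$ therefore have total mass greater than $\frac25+\frac25+\frac15=1$, a contradiction.

Otherwise $\deg r=2$ and $w(r)\ge1/5$, by Lemma 6. A climber child $v$ now has $w(v)\ge w(r)\ge1/5$, by Lemma 5(a). Its own child also has mass greater than $1/5$, either as a non-climber or by another application of Lemma 5(a). Thus both children of $r$ have mass greater than $2/5$. Including $w(r)$, the total weight again exceeds $1$. ∎

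**Proof of Theorem 1.** Let $\alpha>6n/5$. An equilibrium containing a cycle has girth at least $11$ by Theorem 3, and Theorem 2 excludes this. Every equilibrium is connected, so it is a tree. ∎

## 5 Conclusion

The tree conjecture holds for $\alpha>6n/5$, and it remains open for $n<\alpha\le6n/5$. The constant $6/5$ limits both parts of the proof. It is the value that [9] obtains for girth ten, and several of our own estimates, including Observations 11 and 13, have no slack at that price. Going lower by this route will therefore need better bounds for short cycles as well as a finer count for long ones.
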